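# Exact Best-Response Improvement of Continuous Patrols: Undecidability and a Tight Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile sensors that monitor a changing environment need patrols of unbounded length. A standard way of planning these is *sequential allocation*, in which each agent in turn maximises its contribution to the team's discounted observation value. For $M$ agents with a common depot, this achieves a fraction $\rho_M=1-(1-1/M)^M$ of the optimum. A natural way of seeking more is to let the agents repeatedly replace their patrols by best responses to one another.

We establish limits on this approach when responses are exact and range over all infinite walks. First, it is undecidable whether the improvement process terminates. This holds for two agents with point sensors on a planar graph, a weighted intra-visit objective in which observations become stale after nine steps, and every discount factor in $(0,1)$. The optimal pair of patrols, in contrast, is computable in polynomial time.

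Second, suppose that the objective may also contain a coverage reward at a single time step. Then, for every $M\ge2$ and every $\alpha$ strictly between $\rho_M$ and $1$, it is undecidable whether the process ever attains a fraction $\alpha$ of the optimum. The lower end of this range is tight.

Third, when the number of agents is part of the input, computing the output of sequential allocation itself is PSPACE-hard, and its patrols can have period $2^{\Omega(M)}$. None of these results depends on how ties are broken.

**Keywords:** Multi-agent Systems, Patrolling, Sequential Allocation, Best-Response Dynamics, Undecidability

## 1. Introduction

In surveillance, disaster response and environmental monitoring, measurements lose their value quickly, so a team of mobile sensors has to keep returning to places it has already seen. The joint planning problem grows exponentially with the size of the team. It is therefore common to plan for one agent at a time, holding the others fixed.

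Stranders et al. (2013) brought this approach to continuous patrolling. Their agents follow infinite walks on an undirected graph and collect discounted, submodular observation value. Each agent solves a Markov decision process (MDP) whose state includes those of its predecessors. They give a guarantee of $\rho_M=1-(1-1/M)^M$ relative to the best patrols of the type they compute (their Corollary 1), and a running time exponential in $M$ (their Corollary 2).

Their experiments suggest that both bounds are pessimistic. The number of reachable states grew roughly linearly with $M$. Moreover, a best-response procedure improved the patrols by at most 9%, which they regard as evidence of near-optimality.

In light of this, we ask how far the two bounds can be improved. We give the method its ideal subroutine: each agent can compute an exactly optimal infinite patrol against its teammates, with no loss from clustering. Even then, the agents can be made to simulate a Turing machine. Each of them pays a small toll at some point in the future, and can postpone it only by tracing out the machine configuration that follows its teammate's.

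In more detail, the contributions of this paper are:

- **Undecidability for two agents (Theorem 1).** It is undecidable whether best-response improvement, started from sequential allocation, terminates. The layout is planar and each agent observes only its own vertex. The objective is a weighted version of the intra-visit objective of Stranders et al., with temporality parameter $\tau=9$. All but five of the vertex weights lie within 1% of each other.

- **A tight gap in solution quality (Theorem 2).** We add a coverage reward at one time step. For every $M\ge2$ and $\varepsilon>0$, it is then undecidable whether the process stays at or below $\rho_M+\varepsilon$ of the optimum forever, or eventually reaches $1-\varepsilon$ of it. Hence no computable number of turns without significant progress certifies anything beyond the original guarantee.

- **Hardness of sequential allocation (Theorem 3).** For the objective of Theorem 1 and a variable number of agents, determining the third move of the last agent is PSPACE-hard. Furthermore, pruning unreachable states can leave $2^{\Omega(M)}$ of them.

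These results concern exact responses over whole patrols. The procedure in the experiments of Stranders et al. revises one joint action at a time, which is a finite process, and we make no claim about their particular instances.

Section 2 discusses related work and Section 3 defines the problem. Section 4 shows how to make patrolling agents behave like finite automata. Section 5 proves the three theorems, and Section 6 concludes.

## 2. Related Work

Earlier work can be classified by whether it concerns the quality or the complexity of planning, and by whether agents have finitely or infinitely many strategies.

*Quality with finitely many strategies.* The ratio $\rho_M$ is due to Nemhauser et al. (1978). Cornuéjols et al. (1977) showed, for facility location, that following the greedy algorithm by interchanges does not improve its worst case. The rows and columns in Section 5.2 are the standard tight example for greedy coverage. Our contribution there is the mechanism that makes escape from this example undecidable. Sequential allocation of paths was analysed by Singh et al. (2009). Recent finite-horizon versions run in time polynomial in the number of agents (Chen et al., 2026; Zolfimoselo et al., 2026). Theorem 3 shows that exact infinite-horizon allocation does not, unless P = PSPACE.

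*Complexity of finite processes.* Best responses terminate in every finite common-interest game (Monderer and Shapley, 1996), although in succinctly described potential games they can take exponentially long (Fabrikant et al., 2004). Predicting the behaviour of an algorithm can be PSPACE-hard, as for the simplex method (Fearnley and Savani, 2015). For perpetual schedules, PSPACE-completeness is known for meeting revisit deadlines (Ho and Ouaknine, 2015; Fotakis et al., 2026). Theorem 3 instead concerns a greedy algorithm that makes only $M$ choices, under an objective with constant memory. Its evaluation of a quantified formula by components with acyclic dependencies has a precedent in classical planning (Jonsson et al., 2014).

*Complexity with infinitely many strategies.* Improvement sequences in infinite sequential games need not terminate (Le Roux and Pauly, 2013). In repeated games, a computable strategy may have no computable best response (Nachbar and Zame, 1996; Dargaj and Simonsen, 2020). In our simulation, by contrast, every response is the solution of a finite MDP.

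The closest result is that of Andrade et al. (2022), who show that continuous-time replicator dynamics in general matrix games is Turing complete. Our process is discrete, and every change strictly increases one shared objective whose maximum is easy to compute. To the best of our knowledge, undecidability has not previously been shown for best-response improvement in cooperative planning.

Finally, our layouts use the diamond gadget of Papadimitriou and Steiglitz (1978), and the usual encoding of a Turing machine as a cellular automaton (Smith, 1971).

## 3. Problem Definition

We use a special case of the model of Stranders et al. (2013).

### 3.1. The Environment and the Agents

**Definition 1 (Patrol).** The layout is a connected undirected graph $G=(V,E)$ with a depot $v_0$ and non-negative integer weights $w(v)$. A *patrol* is an infinite walk $x_0=v_0,x_1,x_2,\dots$ in $G$. We identify it with its set of observations $\{(x_t,t):t\ge1\}$.

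### 3.2. The Objective

**Definition 2 (Intra-Visit Objective).** When one or more agents observe $v$ at time $t$, the team receives $w(v)\min(\tau,d)$. Here $d$ is the time since $v$ was last observed, and $d=\infty$ for the first observation. Rewards at time $t$ are discounted by $\gamma^t$, where $0<\gamma<1$.

By crediting each unit of waiting time to the observation that collects it, we can write the value of a set $A$ of observations as

$$F(A)=\sum_{v\in V}\sum_{a\in\mathbb Z}w(v)\max\{\gamma^t:(v,t)\in A,\ a\le t<a+\tau\},\tag{1}$$

where $\max\varnothing=0$. The following extension is needed only for Theorem 2.

**Definition 3 (Incident).** An *incident* is a finite set of items with non-negative integer weights, each visible from specified vertices at time 2 only. It adds to $F(A)$ the total weight of the items seen at that time, multiplied by $\gamma^2$.

With or without an incident, $F$ is non-decreasing and submodular, and observations at least $\tau$ steps apart are independent. Without an incident, observations at different vertices are also independent. The value of a team is $F$ of the union of its patrols, and $\mathrm{OPT}$ is the largest value of a team of $M$ agents.

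Write $F(B\mid A)=F(A\cup B)-F(A)$. We say that $(v,s)\in A$ and $(v,t)\in B$ *collide* if $|s-t|<\tau$. In that case, the term of (1) with $a=\min(s,t)$ gives

$$F(B\mid A)\le F(B)-w(v)\gamma^{\max(s,t)}.\tag{2}$$

If there is no collision and $B$ contains no observation at time 2, then $F(B\mid A)=F(B)$.

### 3.3. The Planning Procedure

A *best response* to $A$ is a patrol $x$ that maximises $F(x\mid A)$. One exists by compactness.

**Definition 4 (Sequential Allocation).** For $i=1,\dots,M$, agent $i$ takes a best response to the patrols of agents $1,\dots,i-1$.

**Definition 5 (Best-Response Improvement).** After sequential allocation, the agents take *turns* in the cyclic order $1,\dots,M$. An agent keeps its patrol if this is a best response to all other agents, and otherwise switches to a best response. The process *terminates* if only finitely many switches occur.

Ties are broken arbitrarily throughout. Two standard facts put our lower bounds in context.

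**Proposition 1.** *Sequential allocation has value at least $\rho_M\mathrm{OPT}$. For fixed $M$ and $\tau$, and rational $\gamma$, an optimal team can be computed in polynomial time.*

*Proof.* For a non-decreasing submodular function that vanishes on the empty set, $M$ greedy choices achieve a fraction $\rho_M$ of the value of the best $M$ elements (Nemhauser et al., 1978). Apply this to the finite set consisting of the allocated and the optimal patrols.

For the second claim, the team problem is a discounted MDP whose state holds $\min(t,2)$ and the last $\tau$ positions of each agent. This MDP has polynomial size and can be solved by linear programming. □

## 4. Building Environments from Automata

From now on, $\tau=9$. The difficulty in controlling the agents is that the layout is undirected: they can turn back, take shortcuts, or change direction wherever two routes meet. We first describe the behaviour we want (Section 4.1), then build a layout (Section 4.2), and finally show that it enforces this behaviour for every $\gamma$ (Section 4.3).

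### 4.1. Track Systems

**Definition 6 (Track System).** A *track system* consists of:

- A finite directed graph of *states*, each with at least one outgoing arc. Some states are *tolls*.
- A symmetric *conflict* relation on states, under which every state conflicts with itself.
- An outerplanar graph called the *foyer*, consisting of the depot, *inner vertices* and *gates*. Each inner vertex is adjacent to the depot and to at least one gate. Each gate is adjacent to at least one inner vertex, and there are no other edges. Weights lie in $\{0,1,2,3\}$, and the depot has weight 0.
- A non-empty set of *entry states* for each gate.

States that cannot be reached from an entry state are discarded. The items of an incident, if there is one, are visible from gates only.

**Definition 7 (Plan).** An *opening* is a two-step path from the depot to a gate. A *plan* is an opening together with a *run*, which is an infinite directed path $q_0,q_1,\dots$ starting at an entry state of that gate. Two runs *conflict at stage $n$* if their states with index $n$ conflict.

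### 4.2. Rooms and Corridors

The layout is assembled from *rooms* of eight vertices, which come in two kinds:

- A *hall* is a path, and its *doors* are its two ends.
- A *diamond* is the cycle $1,2,\dots,8$ with the chord $\{4,8\}$. Its doors are $1,3,5,7$.

A *corridor* is a path with eight interior vertices that joins a gate or a door to a door of another room.

**Lemma 1** (cf. Papadimitriou and Steiglitz, 1978)**.** *Up to reversal, the only Hamiltonian paths between doors of a diamond are $1,2,3,4,8,7,6,5$ and $3,2,1,8,4,5,6,7$.*

*Proof.* Vertices 2 and 6 have degree two and are not doors, so the path contains the pieces $1,2,3$ and $5,6,7$. Its other three edges must give both 4 and 8 degree two, so one of them is the chord. The last two attach 4 and 8 to different pieces, since otherwise they close a cycle. This leaves the two paths listed. □

Thus, a diamond acts as a planar crossing of a route from 1 to 5 and a route from 3 to 7. We construct the layout in three steps.

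*Step 1: Draw the tracks.* For each state, draw a straight segment, its *lane*, from the left side of a rectangle to the right side. Choose these so that every two cross inside the rectangle and no three meet. Draw the foyer outside the rectangle, with its gates on the outer face.

For each arc $q\to q'$, draw a simple curve, called a *link*, from the right end of lane $q$ to the left end of lane $q'$. Likewise, draw a link from each gate to the left end of the lane of each of its entry states. Apart from their ends, links avoid the rectangle and the foyer. They are polygonal curves in general position, with polynomially many crossings.

*Step 2: Place the rooms.* Put the same number $L$ of rooms on every lane and link, numbered $1,\dots,L$ in order. Each crossing is a diamond shared by its two curves, and all other rooms are halls. Rooms 1 and $L$ of a lane are halls at its ends. We require:

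$(*)$ A diamond has the same number on its two curves if and only if these are lanes of conflicting states.

To achieve this, sort the lane crossings from left to right. The $i$th receives number $2i$ on both lanes if their states conflict, and numbers $2i$ and $2i+1$ otherwise. Give each link its own interval of numbers for its crossings. Then choose $L$ larger than all the numbers used, and fill the gaps with halls.

*Step 3: Add corridors and weights.* Join consecutive rooms on each curve by corridors. Join the first room of each link to its gate, or to the exit door of the preceding lane. Join its last room to the entrance door of the following lane. Interior vertices of corridors have weight 300. Room vertices have weight 303, except that the exit door of the lane of a toll state has weight 302.

The resulting graph is connected and planar, is built in polynomial time, and does not depend on $\gamma$.

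Each plan defines a *planned patrol*, which follows its opening, links and lanes, and crosses each room by a Hamiltonian path. After time 2, this patrol consists of *blocks* of eight corridor steps followed by eight room steps. Stage $n$ consists of the link into $q_n$ and the lane of $q_n$. It ends at the exit door of that lane, at time

$$T_n=2+32L(n+1).$$

Visits by planned patrols to the same vertex in different blocks are at least nine steps apart. Together with $(*)$, this gives two properties. In both, $x^+$ denotes the observations of $x$ at times $t\ge3$.

**Property 1.** A planned patrol has $F(x^+)=Z-9\sum_{n:\,q_n\text{ is a toll}}\gamma^{T_n}$, where $Z$ does not depend on the plan.

**Property 2.** If two runs conflict at stage $n$, their patrols collide in a room no later than $T_n$. If they never conflict, their patrols do not collide outside the foyer.

### 4.3. Best Responses

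We first show that leaving the tracks costs more than a toll. By convention, $\gamma^\infty=0$ and $T_\infty=\infty$.

**Lemma 2.** *Every patrol $x$ has a* departure time *$s\in\{3,4,\dots\}\cup\{\infty\}$ with the following properties.*

*(a) If $T_n<s$, then $x$ agrees with a planned patrol up to time $T_n$, and so determines states $q_0,\dots,q_n$. If $s=\infty$, then $x$ is planned.*

*(b) Its value after time 2 satisfies*
$$F(x^+)\le Z-13\gamma^s-9\sum_{n:\,T_n<s,\ q_n\text{ is a toll}}\gamma^{T_n}.$$

*Proof.* The proof compares $x$ with the block pattern by means of a potential function.

Call step $t\ge3$ *bad* if $x_t$ lies in the foyer or was visited by $x$ in the previous eight steps. Give a bad step the score $b_t=-9$. Any other step has score 0 in a corridor and 1 in a room. The undiscounted reward of step $t$ is at most $2700+27b_t$, since a bad step earns at most $8\cdot303<2700-243$.

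We track a *phase* $p_t\in\{0,\dots,15\}$, starting with $p_2=0$ and updated as follows.

| Old phase $p$ | Score | New phase | Kind of step |
|---|---|---|---|
| $0,\dots,7$ | $0$ | $p+1$ | regular |
| $8,\dots,15$ | $1$ | $p+1 \bmod 16$ | regular |
| $8$ | $0$ | $8$ | irregular |
| $9,\dots,15$ | $0$ | $1$ | irregular |
| any | $-9$ | $8$ | irregular |

The table is exhaustive, because score 1 cannot follow a phase $p\le7$. In phase 0, the agent is either in the foyer or has just visited all eight vertices of a room. In a phase $1\le p\le7$, it has advanced $p$ steps into a corridor, so its next step either continues in the corridor or is bad.

Let $s$ be the time of the first irregular step. Regular steps traverse whole corridors, and cross each room that they leave by a Hamiltonian path between doors. By Lemma 1, they therefore follow links and lanes in the forward direction. The last room of a stage is a hall, in which the route is forced. This proves (a).

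For (b), let $\chi_i=1$ if $i\bmod16\ge8$ and $\chi_i=0$ otherwise. Define

$$U(p)=\sum_{j\ge0}\gamma^j\chi_{p+j},\qquad \sigma_t=U(p_{t-1})-b_t-\gamma U(p_t).$$

Regular steps have $\sigma_t=0$. Moreover,

$$(1-\gamma)U(8)=\frac1{1+\gamma^8}>\frac12,\qquad(1-\gamma)U(0)=\frac{\gamma^8}{1+\gamma^8}<\frac12 .$$

We claim that each of the three kinds of irregular step has $\sigma_t>1/2$.

- For score 0 in phase 8, we have $\sigma_t=(1-\gamma)U(8)>1/2$.
- For score 0 in a phase $p\ge9$, the identity $\gamma U(1)=U(0)$ gives
$$\sigma_t=U(p)-U(0)=(1-\gamma^{16-p})\Big(\frac1{1-\gamma}-U(0)\Big)\ge1-(1-\gamma)U(0)>\frac12 .$$
- For a bad step, note that $U(p)\ge U(0)$ for all $p$. This was just shown for $p\ge9$, and follows from $U(0)=\gamma^pU(p)$ for $p\le8$. Since $U(8)\le8+U(0)$, we obtain $\sigma_t\ge1$.

Telescoping now yields

$$\sum_{t\ge3}\gamma^tb_t=\gamma^3U(0)-\sum_{t\ge3}\gamma^t\sigma_t\le\gamma^3U(0)-\tfrac12\gamma^s .$$

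Finally, $Z=2700\sum_{t\ge3}\gamma^t+27\gamma^3U(0)$, and each toll before time $s$ earns 9 less than the bound $2700+27b_t$. This proves (b). □

Now suppose that the other agents follow plans, with observations $A$. Let $\phi(o)$ be the marginal value, given $A$, of the two observations of an opening $o$. Call $o$ *best* if it attains the maximum value $\phi^*$. Call a finite or infinite path of states *free* if it starts at an entry state of a best opening and never conflicts with another agent's run.

**Lemma 3.** *Let $n\in\{0,1,\dots\}\cup\{\infty\}$. Call a free run* ideal *if it has exactly one toll, at stage $n$ (or no toll, if $n=\infty$). Suppose that:*

1. *every opening that is not best has $\phi(o)\le\phi^*-9\gamma^2$;*
2. *an ideal run exists;*
3. *if $n<\infty$, every free path $q_0,\dots,q_n$ contains a toll.*

*Then the best responses are exactly the planned patrols that have a best opening and an ideal run.*

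*Proof.* Define the *loss* of $x$ as $\phi^*+Z-F(x\mid A)$. By Properties 1 and 2, the patrols in the statement have loss $9\gamma^{T_n}$.

For any patrol $x$, submodularity bounds $F(x\mid A)$ by the marginal value of its first two observations plus $F(x^+\mid A)$. The former is at most $\phi^*$, even if $x$ returns to the depot, because the depot is worthless. By Lemma 2 and (2), the loss is therefore at least the sum of four non-negative terms: the shortfall of the first two steps, $13\gamma^s$, the cost of the tolls before $s$, and the cost of any one collision in a room.

Let $x$ have loss at most $9\gamma^{T_n}$. If $n=\infty$, all four terms vanish, and $x$ has the stated form.

If $n<\infty$, then $s>T_n$, so $x$ determines an opening and a path $q_0,\dots,q_n$. The opening is best, since $9\gamma^2>9\gamma^{T_n}$. The path is free, since a conflict would cost at least $302\gamma^{T_n}$. It therefore contains a toll. That toll must occur at stage $n$, and it accounts for the entire permitted loss. Hence $s=\infty$, and there is no other toll and no conflict. □

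## 5. Theoretical Analysis

Lemma 3 allows us to reason about runs instead of walks. We use it to study termination, solution quality and computational complexity in turn.

### 5.1. Termination

We represent a Turing machine and its input in the usual way, by a finite alphabet $\Sigma$, an eventually constant sequence $c^0\in\Sigma^{\mathbb N}$, and a local rule $\mu$. Its configurations are given by

$$c^{k+1}_j=\mu(c^k_{j-1},c^k_j,c^k_{j+1}),$$

where negative positions hold a symbol $\#\notin\Sigma$. The machine halts by placing a symbol $h$ permanently at position 0. Its *running time* is the least $k$ with $c^k_0=h$. The simulation uses three components.

*Writers.* There are two copies, $X$ and $Y$, of the following directed graph. It has *idle* states $I_\ell$ for $\ell\in\mathbb Z_3$, of which $I_0$ is the entry state. It also has *writing* states $(\ell;a,b,c)$, which hold a label $\ell\in\mathbb Z_3$ and the last three symbols written. For all $d\in\Sigma$, its arcs are

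$$I_\ell\to I_{\ell+1},\qquad I_\ell\to(\ell+1;\#,\#,d),\qquad(\ell;a,b,c)\to(\ell;b,c,d).$$

A writing state is *first* if $a=b=\#$, and *second* if $a=\#\ne b$. The first states are the tolls. Between states of different copies we impose two kinds of conflict:

- **(C1)** A second state conflicts with every idle state.
- **(C2)** If $b\ne\#$ and $d\ne\mu(a,b,c)$, then $(\ell;a,b,c)$ conflicts with every state $(\ell+1;\cdot,\cdot,d)$.

A run in a writer either idles forever, or starts writing a sequence $c$ at some stage $k\ge1$. In the latter case, its only toll is at stage $k$, and its state at stage $k+j$ is

$$(k\bmod3;\ c_{j-2},c_{j-1},c_j).\tag{3}$$

For $k\ge1$, let $r_k$ be the run that writes $c^k$ from stage $k$. It lies in $X$ if $k$ is odd and in $Y$ if $k$ is even.

*The boot run.* Let $r_0$ be given by (3) with $k=0$ and $c=c^0$. Since $c^0$ is eventually constant, we can realise $r_0$ on a separate finite path of states that ends in a self-loop. These states have the same toll status, and the same conflicts with $X$, as the corresponding states of $Y$. They have no conflicts with $Y$.

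*Exits.* An *exit* is a toll-free state whose only arc is a self-loop. It conflicts with the state $I_0$ of $Y$, and with the first states $(\ell;\#,\#,d)$ of $X$ for which $d\neq h$. It conflicts with no other state of the writers or the boot run.

We call the paths from the entry state of $X$ the *$X$-side*. The paths from the entry state of $Y$, from the start of $r_0$, or from an exit form the *$Y$-side*.

**Lemma 4.** *Let $k\ge0$, and consider the paths on the side opposite to $r_k$ that do not conflict with $r_k$.*

*(a) Suppose that $k$ is even or $c^k_0\ne h$. Then every such path $q_0,\dots,q_{k+1}$ contains a toll, and $r_{k+1}$ is the unique such run with a toll at stage $k+1$.*

*(b) Suppose that $k$ is odd and $c^k_0=h$. Then the toll-free runs among them are exactly the exit loops.*

*Proof.* At stage $k+1$, the run $r_k$ is in a second state. By (C1), a path in the opposite writer must have paid its toll by then. The boot run has its only toll at stage 0. For odd $k$, an exit loop conflicts with $r_k$ if and only if $c^k_0\ne h$, and it then does so at stage $k$. This proves (b) and the first claim of (a).

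Now consider a run in the opposite writer that writes a sequence $d$ from stage $k+1$. It has no conflict of type (C1) with $r_k$. Its label exceeds that of $r_k$ by one modulo 3, so (C2) applies in one direction only. At stage $k+1+j$, it writes $d_j$ while $r_k$ holds $(c^k_{j-1},c^k_j,c^k_{j+1})$. It therefore avoids conflict if and only if $d=c^{k+1}$. □

**Theorem 1.** *Given a Turing machine and its input, one can construct a planar layout with weights in $\{0,1,2,3,300,302,303\}$ such that the following holds for two agents, $\tau=9$, no incident, and every $\gamma\in(0,1)$.*

*(a) If the machine does not halt, every turn of best-response improvement strictly increases the team's value.*

*(b) If the machine halts, the process terminates at an optimal team, and the number of switches is at least the running time.*

*In particular, termination is undecidable.*

*Proof.* The foyer has inner vertices $a,b$ and gates $y,z$, with

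$$w(a)=3,\qquad w(b)=w(y)=2,\qquad w(z)=1.$$

Its openings are $ay$, $az$ and $by$. Gate $z$ leads to $X$. Gate $y$ leads to $Y$, to the boot run, and to one exit. The values of $\phi/9$ are as follows.

| Other agent's opening | $ay$ | $az$ | $by$ | Best |
|---|---|---|---|---|
| none | $3\gamma+2\gamma^2$ | $3\gamma+\gamma^2$ | $2\gamma+2\gamma^2$ | $ay$ |
| $ay$ | $0$ | $\gamma^2$ | $2\gamma$ | $by$ |
| $by$ | $3\gamma$ | $3\gamma+\gamma^2$ | $0$ | $az$ |
| $az$ | $2\gamma^2$ | $0$ | $2\gamma+2\gamma^2$ | $by$ |

Every row satisfies condition 1 of Lemma 3.

Consider sequential allocation. By Lemma 3 with $n=\infty$, agent 1 takes $ay$, followed by the idle run of $Y$ or by the exit loop. Either choice blocks both $Y$ and the exit at stage 0. By Lemma 3 with $n=0$, agent 2 then takes $(by,r_0)$.

Lemmas 3 and 4(a) now determine the turns. For even $k$, the unique best response to $(by,r_k)$ is $(az,r_{k+1})$. For odd $k$ with $c^k_0\ne h$, the unique best response to $(az,r_k)$ is $(by,r_{k+1})$. Each response differs from the agent's current plan, so it is a strict improvement. This proves (a).

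For (b), let $k$ be the least odd number with $c^k_0=h$. Agent 1 takes $(az,r_k)$ at turn $k$. By Lemma 4(b), agent 2 responds with $by$ and the exit loop. Agent 1 then takes $az$ and the idle run of $X$.

The team now has value $9(5\gamma+3\gamma^2)+2Z$. No team collects more than $9(5\gamma+3\gamma^2)$ in its first two steps, and no agent adds more than $Z$ afterwards, by Lemma 2 and submodularity. Hence the team is optimal and the process terminates. □

It follows that, even among terminating instances, no computable function of $|V|$ bounds the number of switches. Such a bound would also bound the running times of halting machines. By Proposition 1, the optimum of these instances can nevertheless be found in polynomial time.

### 5.2. Solution Quality

The gains in Theorem 1 shrink geometrically, which might suggest that little is lost by stopping early. We now show that they can conceal the entire difference between the greedy guarantee and the optimum.

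**Theorem 2.** *Fix $M\ge2$ and rational $\gamma,\varepsilon\in(0,1)$. Given a Turing machine and its input, one can construct a planar layout with an incident and $\tau=9$ on which best-response improvement behaves as follows.*

*(a) If the machine does not halt within $k$ steps, the value after $k$ turns is at most $(\rho_M+\varepsilon)\mathrm{OPT}$.*

*(b) If the machine halts, the value is at least $(1-\varepsilon)\mathrm{OPT}$ after finitely many turns.*

*Proof.* The proof consists of three steps.

*Step 1: The instance.* The gates are the *rows* $R_1,\dots,R_M$, a second copy $R_1'$ of the first row, and the *columns* $C_1,\dots,C_M$. Each gate has its own inner vertex, and all foyer weights are 0. The gates lead to the following states:

- $R_1$ leads to $X$, and $R_M$ leads to $Y$ and the boot run.
- For $1<i<M$, gate $R_i$ leads to a toll-free self-loop that conflicts only with itself.
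- $C_j$ leads to an exit $e_j$. These exits do not conflict with one another.
- $R_1'$ leads to an exit $e_0$ that also conflicts with $e_1,\dots,e_M$.

Let $\theta_i=\frac1M(1-\frac1M)^{i-1}$ for $i\le M$, and let $\theta_{M+1}=(1-\frac1M)^M$. These numbers sum to 1, and

$$1-\sum_{l<i}\theta_l=M\theta_i\quad(i\le M),\qquad\sum_{l\le M}\theta_l=\rho_M.\tag{4}$$

For $i\le M+1$ and $j\le M$, the incident has a *large* item of weight $\Lambda\theta_i$. It is visible from column $j$ and, if $i\le M$, from row $i$ (from both copies when $i=1$).

The incident also has *small* items. Gate $R_1$ has a private item of weight 20. Each of $R_1',R_2,\dots,R_{M-1}$ has a private item of weight 10. One shared item of weight 20 is visible from $R_1'$, from $R_M$ and from every column.

The small items and the intra-visit rewards together contribute at most

$$S=10M+30+\frac{2727M}{1-\gamma}.$$

Choose a multiple $\Delta$ of 10 with $\gamma^2\Delta>S/\varepsilon$, and set $\Lambda=M^M\Delta$. Let $K$ be the weight of the large items seen by the team. Then $K$ is a multiple of $\Delta$, and

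$$\gamma^2K\le F\le\gamma^2K+S,\qquad\gamma^2\Lambda M\le\mathrm{OPT}\le\gamma^2\Lambda M+S,\qquad S<\varepsilon\,\mathrm{OPT}.\tag{5}$$

Consequently, every best response maximises $K$ given the other agents. It also passes through a gate at time 2, since a column that the others leave vacant always adds to $K$. All item weights are multiples of 10, so condition 1 of Lemma 3 holds.

*Step 2: Before the machine halts.* In sequential allocation, agent 1 obtains large weight $\Lambda$ from $R_1'$, from $R_1$ or from a column. The small items make $R_1'$ its unique best gate, so it follows $e_0$.

Suppose that the predecessors of agent $i\ge2$ hold rows $1,\dots,i-1$. By (4), its largest gain in $K$ is $\Lambda M\theta_i$, attained by $R_i$ and by the columns. For $i<M$, the private item decides in favour of $R_i$. For $i=M$ the tie remains, but $e_0$ blocks $Y$ and all the exits. Agent $M$ therefore takes $R_M$ and the boot run.

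While the agents hold rows $1,\dots,M$ in order, agent $i$ contributes $\Lambda M\theta_i$ to $K$. It would contribute nothing on another row, and $\Lambda(M\theta_i-\sum_{i<l\le M}\theta_l)$ on a column. This has three consequences:

- Agents $2,\dots,M-1$ keep their plans.
- The unique best gate of agent 1 is now $R_1$, because agent $M$ sees the shared item.
- The best gates of agent $M$ are $R_M$ and the columns.

By Lemmas 3 and 4, agents 1 and $M$ produce $r_1,r_2,\dots$ as in Theorem 1. This continues until agent 1 writes a halting configuration, after which agent $M$ moves to a column. Until then $K=\rho_M\Lambda M$, so (a) follows from (5).

*Step 3: After the machine halts.* Consider the first turn of agent $M-1$ after agent $M$ has moved to a column. Agent $M$ is still there, so agent $M-1$ contributes at most $\Lambda(M-1)\theta_{M-1}$ to $K$. The other agents occupy at most $M-2$ rows. By (4), a vacant column would contribute at least $\Lambda M\theta_{M-1}$. Hence $K$ rises above $\rho_M\Lambda M$. Since $K$ never decreases, some column is occupied at all later times.

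Now, $K$ is eventually constant. Suppose that its final value is below $\Lambda M$, so that throughout the final period some column is vacant.

If any row is occupied during that period, let $i$ be the largest such row, and consider the next turn of an agent occupying it. If the agent shares the row, it contributes nothing, whereas a vacant column contributes at least $\Lambda\theta_{M+1}>0$. Otherwise, it contributes at most $\Lambda(M-1)\theta_i$, whereas a vacant column contributes at least $\Lambda M\theta_i$ by (4). Either way $K$ increases, which is a contradiction.

Thus all agents are on columns, and two of them share one. The first of these two to take a turn increases $K$, which is again a contradiction. So $K$ reaches $\Lambda M$, and (b) follows from (5). □

**Corollary 1.** *Fix $M\ge2$ and a rational $\gamma\in(0,1)$, and consider planar layouts with an incident and $\tau=9$.*

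*(a) Best-response improvement always attains $\alpha\,\mathrm{OPT}$ if $\alpha\le\rho_M$. For each $\alpha\in(\rho_M,1)$, it is undecidable whether it ever does.*

*(b) Let $\varepsilon>0$, and let a computable rule assign a number of turns to each instance. On some instance, the value after that many turns is at most $(\rho_M+\varepsilon)\mathrm{OPT}$, although it later reaches $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Part (a) follows from Proposition 1, and from Theorem 2 with $\varepsilon<\min(\alpha-\rho_M,1-\alpha)$. For (b), some halting machine must run for longer than the number of turns assigned to its instance, since otherwise the halting problem would be decidable. Both parts of Theorem 2 apply to that machine. □

### 5.3. Computational Complexity

Finally, we consider sequential allocation on its own. Here information flows only from earlier agents to later ones, but this suffices to evaluate quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer, 1973).

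**Theorem 3.** *Fix $\gamma\in(0,1)$. Consider planar layouts with weights in $\{0,300,302,303\}$, $\tau=9$ and no incident, on which sequential allocation encounters no ties. The number of agents $M$ is given in unary.*

*(a) It is PSPACE-hard to decide whether agent $M$ is at a given vertex at time 3.*

*(b) There are such layouts, of size polynomial in $M$, on which some agent's patrol has least eventual period $2^{\Omega(M)}$.*

*Proof.* We first simulate a general system of Boolean *signals* $z_1,\dots,z_N$. These have given initial values $z_i(-1)$ and satisfy

$$z_i(n)=g_i\big(z_i(n-1),(z_j(n))_{j\in P_i}\big),\qquad P_i\subseteq\{1,\dots,i-1\},\quad|P_i|\le3 .$$

Signal $i$ has a *track* with states $(\kappa,z,u)$. Here $\kappa\in\{0,\dots,N+1\}$ counts stages, $z$ is a bit, and $u\in\{0,1\}^{P_i}$ is a guess of the inputs. The entry states are $(0,g_i(z_i(-1),u),u)$ for all $u$. For all $u'$, there is an arc

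$$(\kappa,z,u)\to\big(\min(\kappa+1,N+1),\ g_i(z,u'),\ u'\big).$$

The tolls of track $i$ are its states with $\kappa=N+1-i$. Entry states of the same track conflict with one another. A state of track $i$ also conflicts with each state of a track $j\in P_i$ whose bit differs from the guess $u_j$. The foyer is a single opening with all weights 0, and its gate leads to every entry state.

We claim that agent $i\le N$ follows track $i$, with bit $z_i(n)$ at stage $n$. Assume this for its predecessors. Then the earlier tracks are blocked at stage 0, and the later tracks have their toll before stage $N+1-i$. The only free run on track $i$ is the one in which every guess is correct. Lemma 3 with $n=N+1-i$ shows that this run is the unique best response.

Now take a formula $Q_m\xi_m\cdots Q_1\xi_1\,\psi$ with $m\ge1$. Let $o_0=d_0=1$ and $\xi_j(-1)=1$, and define the signals

$$\xi_j(n)=\xi_j(n-1)\oplus o_{j-1}(n),\qquad o_j=o_{j-1}\wedge\neg\xi_j,\qquad d_j=d_{j-1}\wedge\xi_j .$$

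Then $\xi_j(n)$ is the $j$th least significant binary digit of $n$. With one signal for each connective, we obtain $y_0(n)=\psi(\xi_1(n),\dots,\xi_m(n))$. Let $\circ_j$ be $\vee$ if $Q_j=\exists$, and $\wedge$ otherwise. Set $y_j(-1)=0$ and

$$y_j(n)=\begin{cases}y_j(n-1)&\text{if }d_{j-1}(n)=0,\\ y_{j-1}(n)&\text{if }d_{j-1}(n)=1\text{ and }\xi_j(n)=0,\\ y_j(n-1)\circ_jy_{j-1}(n)&\text{otherwise.}\end{cases}$$

If $d_j(n)=1$, the previous stage with $d_{j-1}=1$ is $n-2^{j-1}$, which differs from $n$ only in digit $j$. By induction on $j$, the signal $y_j(n)$ then equals $Q_j\xi_j\cdots Q_1\xi_1\,\psi$, with the remaining variables set to the digits of $n$.

Add the two signals $\mathsf{true}=d_m\wedge y_m$ and $\mathsf{false}=d_m\wedge\neg y_m$. The one that matches the value of the formula equals 1 at stage $2^m-1$, and the other is always 0.

Lastly, add two tracks, *yes* and *no*, each consisting of an entry state that is a toll, followed by a toll-free self-loop. The loop of *yes* conflicts with the states of $\mathsf{false}$ that have bit 1. The loop of *no* conflicts with the states of $\mathsf{true}$ that have bit 1. Since their tolls occur at stage 0, these tracks do not change the choices of agents $1,\dots,N$.

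Let $M=N+1$. The only free run for agent $M$ is the correct answer, and by Lemma 3 with $n=0$ it is the unique best response. The corridor that this agent enters at time 3 therefore reveals the value of the formula. This proves (a).

For (b), take $\psi=\xi_1$, so that $M=O(m)$. The agent that carries $\xi_m$ visits exit doors of lanes exactly at the times $T_n$, and these doors determine its bits. The bits have least eventual period $2^m$, so the period of the patrol is at least $2^m$. □

A deterministic stationary policy in a deterministic MDP must pass through at least as many states as the period of the patrol it generates. Part (b) therefore shows that no encoding or pruning of the state space avoids exponentially many reachable states. By part (a), no other exact implementation of sequential allocation runs in polynomial time either, unless P = PSPACE.

## 6. Conclusions and Future Work

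We have examined how far planning for one agent at a time can be taken in continuous patrolling, assuming exact responses over whole patrols. Sequential allocation is PSPACE-hard to carry out for large teams. Improving its output by best responses can take an uncomputably large number of turns, even for two agents. Once a single incident is allowed, $\rho_M$ is exactly the threshold between the fractions of the optimum that are always attained and those below 1 whose attainment is undecidable.

Two questions remain. The first is whether the full gap of Theorem 2 can be obtained with the intra-visit objective alone. The second concerns approximate responses. Our proofs rely on agents that react to arbitrarily small discounted gains. Ignoring gains below a fixed threshold guarantees termination, but on the instances of Theorem 2 it can forfeit a large later improvement. It would be useful to identify natural classes of layouts on which such a stopping rule is safe.
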